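\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\sev}{\mathcal{S}^{\mathrm{ev}}}
\newcommand{\sop}{\mathrm{sp}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vl}{v^{\mathrm{l}}}
\newcommand{\vr}{v^{\mathrm{r}}}

\title{Adding links evenly: when does even spacing maximize social power on a ring?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An external influencer adds $K$ links to a ring of $n$ agents who follow the Friedkin--Johnsen (FJ) model with symmetric circulant weights and a common stubbornness. For weights that decrease with distance, Wang, Xing, Yi, Cao and Johansson determined the links that maximize her social power when $K=2$. For larger $K$ they had the greedy guarantee $1-1/e$, and conjectured that dispersed links are best. This paper treats every $K$. For nearest-neighbor or geometrically decaying weights, we prove that the optimal sets are exactly the rotations of $\{\lfloor kn/K\rfloor:0\le k<K\}$, for every stubbornness and link weight in $(0,1)$. For completely monotone weights, this set is optimal if $K$ divides $2n$, and attains at least $16/17$ of the optimum otherwise. For all weights that are nonincreasing with distance, it attains at least $3/4$ of the optimum. Conditions on the weights are necessary: for each $K\ge3$ there are nonincreasing weights for which the set is not optimal, and without monotonicity it can attain less than $2/K$ of the optimum.
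\end{abstract}

\section{Introduction}

In the FJ model \cite{FJ}, the social power of an individual is the share of the group's final opinions that is due to her initial opinion \cite{Jia}. Wang, Xing, Yi, Cao and Johansson \cite{W} asked how an outside influencer should place $K$ links to maximize this share. They proved that the objective is monotone and submodular, so that greedy selection attains $1-1/e$ of the optimum \cite[Theorem 1]{W}. For symmetric rings with a common stubbornness and weights that decrease with distance, they solved the case $K=2$ exactly: the two links should be as far apart as possible \cite[Theorem 4]{W}. On the basis of simulations, they conjectured that dispersed links are also optimal for larger $K$, and at least near-optimal even without monotone weights. This is the open problem with which their paper ends.

General results on leader selection do not answer it. They rest on the greedy bound of \cite{NWF}, as in \cite{GTT,APM}, or on its instance-dependent refinement by curvature \cite{MA}, and they do not identify the optimal set. Exact results on paths and rings are known for other objectives when the selected agents are held at a fixed value \cite{PMD}. Such agents cut the ring into independent gaps. A link of weight less than one does not cut the ring, and the order of the gaps then matters as well as their lengths.

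A second related line of work concerns the sets $\{\lfloor kn/K\rfloor\}$, which are called maximally even in \cite{CD}. They minimize convex repulsive pair energies on a lattice \cite{Hub,PU} and long-run averages of multimodular costs \cite{Haj}. Equally spaced points on a circle also minimize completely monotone pair energies \cite{CK}. Social power is not a sum over pairs, because each link changes the effect of all the others.

In this paper we extend the ring theorem of \cite{W} to arbitrary budgets. Under its setting of symmetric circulant weights and common stubbornness, we obtain the following.
\begin{itemize}
\item For nearest-neighbor and geometric weights, the conjecture holds for all $n$ and $K$. The evenly spaced sets are optimal, and no other set is (Theorem \ref{th:exact}).
\item For completely monotone weights, which include power laws, they are optimal when $K$ divides $2n$. For other budgets they attain at least $16/17$ of the optimum, and the relative loss is $O(K^2/n^2)$ (Theorem \ref{th:cm}).
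\item For all monotone weights, they attain at least $3/4$ of the optimum (Theorem \ref{th:mono}). On these rings, a set that depends only on $n$ and $K$ therefore improves on the guarantee $1-1/e$.
\item Monotonicity alone does not give exact optimality for any $K\ge3$. Without monotonicity there is no constant-factor guarantee (Proposition \ref{prop:neg}).
\end{itemize}
We make no claim about graphs other than rings.

The proof of Theorem \ref{th:exact} uses the electrical interpretation of stubborn agents \cite{DS,GS}. We show that an optimal network can be cut, at fractional positions and without loss, into cells that contain one link each. The conductance of a cell is supermodular in its two ends and the position of its link. This allows us to apply the maximum--minimum argument that Aubry and Le Daeron \cite{AL} developed for the Frenkel--Kontorova model.

Section \ref{sec:pre} states the problem, Section \ref{sec:res} gives the results, and Section \ref{sec:ex} illustrates them. The longer proofs are in the appendices.

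\medskip\noindent\textbf{Notation.} Agents are indexed by $\V=\Z_n$ with $n\ge3$. An arc is a set of consecutive agents. The indicator of $\s\subseteq\V$ is $\one_\s$, and $E_\s=\mathrm{diag}(\one_\s)$. The set of probability vectors supported in $\s$ is $\Delta(\s)$. The Laplacian $L$ of the cycle is given by $[Lu]_i=2u_i-u_{i-1}-u_{i+1}$. We write $*$ for cyclic convolution, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. The symbols $\vee$ and $\wedge$ denote entrywise maximum and minimum.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{FJ model with an influencer}

The influencer, agent $0$, never changes her opinion. She links to a set $\s\subseteq\V$. Each agent in $\s$ gives her the weight $\omega$ and multiplies its other weights by $1-\omega$. Every agent gives the weight $\theta$ to its own initial opinion and the weight $1-\theta$ to the weighted average of the current opinions. The following is assumed throughout.

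\begin{assumption}\label{as}
The weight matrix $W$ is stochastic, with $W_{ij}=w_{j-i}$, $w_d=w_{n-d}$ and $w_1>0$. The stubbornness $\theta$ and the link weight $\omega$ lie in $(0,1)$.
\end{assumption}

Let $p_i$ be the weight of the influencer's opinion in the final opinion of $i\in\V$. As in \cite{W}, the vector $p$ and her social power are given by
\begin{equation}\label{eq:model}
p=(1-\theta)\big[\omega\one_\s+(I-\omega E_\s)Wp\big],\qquad
\sop_0(\s)=\frac{1+\one^\top p}{n+1}.
\end{equation}

\subsection{Problem formulation}

\noindent\textbf{Problem.} Given a budget $1\le K\le n$, find the sets that attain
\begin{equation}\label{eq:prob}
\sop_0^\ast:=\max_{|\s|\le K}\sop_0(\s).
\end{equation}
Social power is strictly increasing in $\s$ \cite[Proposition 1]{W}, so every solution has $K$ elements. The next definition makes the notion of a dispersed set precise.

\begin{definition}[Evenly spaced set]
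A set is \emph{evenly spaced} if, for some $t\in\mathbb R$, it consists of the residues modulo $n$ of $x_k=\lfloor kn/K+t\rfloor$, $k\in\Z$. The set with $t=0$ is denoted by $\sev$.
\end{definition}

We use three elementary facts about these sets.
\begin{itemize}
\item[(E1)] $x_{k+j}-x_k\in\{\lfloor jn/K\rfloor,\lceil jn/K\rceil\}$. In particular, the set has $K$ elements.
\item[(E2)] An arc of $m$ agents contains $\lfloor mK/n\rfloor$ or $\lceil mK/n\rceil$ elements of the set.
\item[(E3)] The evenly spaced sets are exactly the rotations of $\sev$.
\end{itemize}
For (E3), write $n/K=n'/K'$ in lowest terms. Rounding $t$ down to a multiple of $1/K'$ does not change the set, and each such multiple equals $jn/K+r$ for some integers $j,r$.

\begin{definition}[Classes of weights]
The weights are \emph{monotone} if $w_1\ge w_2\ge\dots\ge w_{\lfloor n/2\rfloor}$. They are \emph{completely monotone} if there is a finite nonnegative measure $\sigma$ on $[0,1]$ such that, with $0^0=1$,
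\begin{equation}\label{eq:cm}
w_d=\int\big(\rho^{d-1}+\rho^{n-d-1}\big)\,\sigma(d\rho),\qquad 1\le d\le n-1.
\end{equation}
They are \emph{geometric} if $\sigma$ is concentrated at one point $\rho\in[0,1)$.
\end{definition}

\begin{remark}
Each class contains the next, and none restricts the self-weight $w_0$. The two terms in \eqref{eq:cm} correspond to the two ways around the ring. Geometric weights with $\rho=0$ give the nearest-neighbor ring. The power law $w_d\propto d^{-a}+(n-d)^{-a}$ is completely monotone for every $a>0$, with $\sigma(d\rho)\propto(-\log\rho)^{a-1}d\rho$.
\end{remark}

\section{Results for ring graphs}\label{sec:res}

\subsection{Connection between social power and energy}\label{sub:energy}

Put $G=(I-(1-\theta)W)^{-1}$ and $\alpha=(1-\omega)/\omega$. The matrix $G$ is symmetric and positive definite. For nonempty $\s$, define $\cp(\s)=\one^\top(G_{\s\s}+\alpha I)^{-1}\one$.

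\begin{lemma}\label{le:energy}
Let Assumption \ref{as} hold. For every nonempty $\s$,
\[
\sop_0(\s)=\frac1{n+1}\Big(1+\frac{1-\theta}{\theta}\,\cp(\s)\Big),\qquad
\frac1{\cp(\s)}=\min_{\nu\in\Delta(\s)}\nu^\top(G+\alpha I)\nu .
\]
\end{lemma}

\begin{proof}
The vector $u=p/(1-\theta)$ satisfies $u=\omega\one_\s+(1-\theta)(I-\omega E_\s)Wu$. The right side is a contraction that maps $[0,1]^n$ into itself, so $u\in[0,1]^n$. Hence
\[
\mu:=G^{-1}u=\omega E_\s\big(\one-(1-\theta)Wu\big)
\]
is positive on $\s$ and zero elsewhere. For $i\in\s$ we have $1-u_i=\alpha\mu_i$, that is, $[(G+\alpha I)\mu]_i=1$. Thus $\cp(\s)=\one^\top\mu=\theta\one^\top u$, which gives the first formula. The vector $\mu/\cp(\s)$ lies in $\Delta(\s)$, and at this vector the gradient of the convex function $\nu^\top(G+\alpha I)\nu$ is constant on $\s$. It is therefore a minimizer, with value $1/\cp(\s)$.
\end{proof}

For completely monotone weights, $G$ can be expressed through nearest-neighbor rings.

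\begin{lemma}\label{le:mix}
Let Assumption \ref{as} and \eqref{eq:cm} hold, with $\sigma$ concentrated on $m$ points of $(0,1)$. Then
\[
G=a_0I+\sum_{j=1}^m a_j(\lambda_jI+L)^{-1}
\]
for some $a_0\ge0$ and $a_j,\lambda_j>0$. The same holds with $m=1$ if $\sigma$ is concentrated at $0$.
\end{lemma}

The proof is in Appendix \ref{ap:A}.

\subsection{Nearest-neighbor and geometric weights}\label{sub:exact}

Our main result solves problem \eqref{eq:prob} for every budget.

\begin{theorem}\label{th:exact}
Let Assumption \ref{as} hold with geometric weights, which include nearest-neighbor weights, and let $1\le K\le n$. A set solves \eqref{eq:prob} if and only if it is a rotation of
\[
\sev=\{\lfloor kn/K\rfloor:k=0,1,\dots,K-1\}.
\]
\end{theorem}

The proof is in Appendix \ref{ap:B}.

\begin{remark}
The optimal sets do not depend on $\theta$, $\omega$ or the rate of decay. Being evenly spaced is a stronger requirement than having gaps that differ by at most one: the long and short gaps must also be interleaved as regularly as possible. See Example \ref{ex:order}.
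\end{remark}

\subsection{General decreasing weights}\label{sub:long}

\begin{theorem}\label{th:cm}
Let Assumption \ref{as} hold with completely monotone weights, and let $1\le K\le n$. Put $q=\lfloor n/K\rfloor$, and let $\varphi$ be the fractional part of $2n/K$. Then
\[
\sop_0(\sev)\ \ge\ \Big(1+\frac{\varphi(1-\varphi)}{4q^2}\Big)^{-1}\sop_0^\ast\ \ge\ \frac{16}{17}\,\sop_0^\ast .
\]
In particular, $\sev$ solves \eqref{eq:prob} whenever $K$ divides $2n$.
\end{theorem}

The next theorem asks only that the weights do not increase with distance.

\begin{theorem}\label{th:mono}
Let Assumption \ref{as} hold with monotone weights, and let $1\le K\le n$. Then $\sop_0(\sev)\ge\frac34\sop_0^\ast$.
\end{theorem}

The proofs of Theorems \ref{th:cm} and \ref{th:mono} are in Appendix \ref{ap:C}.

\subsection{Limits of even spacing}

\begin{proposition}\label{prop:neg}
Let $K\ge3$ and $\omega\in(0,1)$.
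\begin{enumerate}
\item Let $n=3K$, with $w_d=1/7$ for $-3\le d\le3$ and $w_d=0$ otherwise. If $\theta$ is close enough to $1$, then $\sev$ does not solve \eqref{eq:prob}.
\item There is an instance satisfying Assumption \ref{as} with $\sop_0(\sev)<\frac2K\sop_0^\ast$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) With $\epsilon=1-\theta$ we have $G+\alpha I=\omega^{-1}I+\epsilon W+O(\epsilon^2)$. For $|\s|=K$ this gives
\[
\cp(\s)=\omega K-\omega^2\epsilon\,\one_\s^\top W\one_\s+O(\epsilon^2).
\]
The set $\sev$ has $K$ pairs at distance at most $3$. The set with successive gaps $1,4,4,3,\dots,3$ has only $K-2$ such pairs, so it is strictly better for small $\epsilon$.

2) Let $n=K^2$. First let $w_d=1/K$ if $K$ divides $d$, and $w_d=0$ otherwise. Then $W^2=W$ and $G=I+\frac{1-\theta}{\theta}W$. If $\mathcal A$ is an arc of $K$ agents, then
\[
\frac1{\cp(\sev)}=\frac1{\omega K}+\frac{1-\theta}{\theta K},\qquad
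\frac1{\cp(\mathcal A)}=\frac1{\omega K}+\frac{1-\theta}{\theta K^2}.
\]
As $\theta\to0$, the ratio $\sop_0(\sev)/\sop_0(\mathcal A)$ tends to $(K+1)/(K^2+1)<2/K$. Fix a small $\theta$. By continuity, the strict inequality survives when a small positive amount of weight is moved from $w_0$ to $w_{\pm1}$.
\end{proof}

\begin{remark}
The weights in part 1) satisfy all the hypotheses of \cite[Theorem 4]{W}. Under those hypotheses alone, exact optimality of even spacing thus stops at $K=2$, while near-optimality holds for all $K$ by Theorem \ref{th:mono}.
\end{remark}

\section{Numerical examples}\label{sec:ex}

\begin{example}
Let $n=6$, $K=3$, $w_0=w_{\pm1}=1/3$, $\theta=1/4$ and $\omega=1/2$. The entries of $G$ at distances $0,1,2,3$ are $1.8,\,0.7,\,0.3,\,0.2$. Theorem \ref{th:exact} gives the solution $\{0,2,4\}$, with social power $62/119\approx0.521$. The greedy algorithm first selects two opposite agents. Up to symmetry it returns $\{0,1,3\}$, with social power $713/1421\approx0.502$.
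\end{example}

\begin{example}\label{ex:order}
Let $n=10$ and $K=4$, with geometric weights. The sets $\{0,2,5,7\}$ and $\{0,2,4,7\}$ each have two gaps of length $2$ and two of length $3$. By Theorem \ref{th:exact}, the first is optimal and the second is not.
\end{example}

\begin{example}
Let $n=26$ and $K=5$, so that $\sev=\{0,5,10,15,20\}$, $q=5$ and $\varphi=0.4$. By Theorem \ref{th:cm}, this set attains more than $99.7\%$ of the optimum for all completely monotone weights and all $\theta,\omega\in(0,1)$.
\end{example}

\section{Conclusion}

On a symmetric ring with common stubbornness and nearest-neighbor or geometric weights, even spacing is the optimal strategy for every budget, uniquely up to rotation. It remains within a constant factor of the optimum for all monotone weights, although it is then not always optimal. Two questions are left open. We do not know whether it is exactly optimal for completely monotone weights when $K$ does not divide $2n$. We also do not know the best constant in Theorem \ref{th:mono}.

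\appendix

\section{Proofs for Subsection \ref{sub:energy}}\label{ap:A}

\begin{proof}[Proof of Lemma \ref{le:mix}]
If $\sigma$ is concentrated at $0$, then $G^{-1}=\theta I+(1-\theta)w_1L$ and the claim is immediate.

For $\rho\in(0,1)$, let $P$ be the circulant matrix with first row $(\rho^d+\rho^{n-d})_{0\le d<n}$, and put $\kappa=\rho+\rho^{-1}-2>0$. Direct multiplication gives
\[
(\kappa I+L)P=(\rho^{-1}-\rho)(1-\rho^n)I.
\]
Off the diagonal, $W$ therefore agrees with a positive combination of $m$ matrices $(\kappa_jI+L)^{-1}$, with distinct $\kappa_j>0$. The diagonal is determined by $(I-W)\one=0$. Hence $G^{-1}=\psi(L)$, where
\[
\psi(t)=\theta+\sum_{j=1}^m\frac{b_jt}{t+\kappa_j},\qquad b_j>0.
\]
We have $\psi'>0$ away from the poles, and $\psi(0)>0$. So $\psi$ has a simple zero between any two consecutive poles, and one between the largest pole and $0$. These $m$ zeros $-\lambda_j$ are all the zeros, since the numerator of $\psi$ has degree $m$. The partial fraction expansion of $1/\psi$ proves the claim, with $a_0=1/\psi(\infty)$ and $a_j=1/\psi'(-\lambda_j)$.
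\end{proof}

\section{Proofs for Subsection \ref{sub:exact}}\label{ap:B}

We use two standard descriptions of the effective conductance between a source and the ground in a finite resistor network \cite{DS}. By Dirichlet's principle, it is the minimum energy of a potential that equals $1$ at the source and $0$ at the ground. By Thomson's principle, it is the maximum, over flows from source to ground, of twice the strength of the flow minus its energy. The unique optimizers are the electrical potential and current for unit voltage.

\medskip\noindent\textbf{The ring network.}
By Lemma \ref{le:mix}, $G+\alpha I=a_1[(\lambda I+L)^{-1}+\beta I]$ for some $a_1,\lambda,\beta>0$. Join sites $i-1$ and $i$ by a unit resistor, called edge $i$. Join every site to the ground by a conductance $\lambda$. Join every site of $\s$ to the source by a resistance $\beta$, called a link. The site potentials $u$ and the link currents $\mu$ satisfy $(\lambda I+L)u=\mu$, and $u_i+\beta\mu_i=1$ on $\s$. The effective conductance is therefore $a_1\cp(\s)$. By Lemma \ref{le:energy}, this is the quantity to be maximized.

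We enlarge the problem by allowing several links at one site. A \emph{placement} is a nondecreasing integer sequence $x=(x_k)_{k\in\Z}$ with $x_{k+K}=x_k+n$. Let $C(x)$ be the conductance of the network with links at $x_1,\dots,x_K$ modulo $n$. It takes finitely many values, so an optimal placement exists.

It is convenient to spread the current from site $i$ to the ground over the interval $[i,i+1]$. A \emph{flow} for $x$ consists of an $n$-periodic, locally square integrable function $f$, a $K$-periodic sequence $\mu$ and an $n$-periodic sequence $J$, such that
\begin{equation}\label{eq:kirch}
J_{i+1}=J_i+\sum_{k:\,x_k=i}\mu_k-\int_i^{i+1}f,\qquad i\in\Z.
\end{equation}
By Thomson's principle and Jensen's inequality, $C(x)$ is the maximum over flows of
\begin{equation}\label{eq:value}
\sum_{k=1}^K(2\mu_k-\beta\mu_k^2)-\frac1\lambda\int_0^nf^2-\sum_{i=1}^nJ_i^2 .
\end{equation}
The unique maximizer is the electrical flow, given by $f=\lambda u_i$ on $(i,i+1)$, $\mu_k=(1-u_{x_k})/\beta$ and $J_i=u_{i-1}-u_i$. The maximum principle gives $0<u_i<1$, so this flow has $f>0$ and $\mu_k>0$.

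\medskip\noindent\textbf{Cells.}
For real numbers $a\le b$ and an integer $y$, the \emph{cell} $(a,y,b)$ is the following network. Its sites are the integers, joined in a path by unit resistors. Site $i$ has conductance $\lambda m_i$ to the ground, where $m_i$ is the length of $[a,b]\cap[i,i+1]$. There is one link, at $y$. Only finitely many edges carry current, so the path may be truncated. Let $h(a,y,b)$ be the effective conductance and $v$ the electrical potential.

For $a<b$, let $\vl=v_{\lfloor a\rfloor}$ and $\vr=v_{\lceil b\rceil-1}$. These are the potentials at the first and last sites with $m_i>0$. By Dirichlet's principle,
\[
h(a,y,b)=\min_v\Big\{\sum_i(v_i-v_{i-1})^2+\lambda\sum_im_iv_i^2+\frac{(1-v_y)^2}{\beta}\Big\}.
\]
This is a smooth function of the $m_i$, with $\partial h/\partial m_i=\lambda v_i^2$. Hence $h$ is locally Lipschitz in $(a,b)$. At non-integer values of the variable being differentiated,
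\begin{equation}\label{eq:deriv}
\partial_bh=\lambda(\vr)^2,\qquad \partial_ah=-\lambda(\vl)^2.
\end{equation}

\begin{lemma}\label{le:ends}
For fixed $b$, the potential $\vr(a,y,b)$ is strictly increasing in $a$ and in $y$ on the range $a<b$, $y<b$. For fixed $a$, the potential $\vl(a,y,b)$ is strictly decreasing in $b$ and in $y$ on the range $a<b$, $a<y+1$.
\end{lemma}

\begin{proof}
The two statements are mirror images, so we prove the first. Let $M$ be the Laplacian of the truncated path plus $\lambda\,\mathrm{diag}(m_i)$, and let $e_y$ be the $y$th unit vector. Then
\[
v=\beta^{-1}(M+\beta^{-1}e_ye_y^\top)^{-1}e_y.
\]
The inverse is entrywise positive. Increasing $a$ lowers diagonal entries of $M$, and therefore strictly increases every entry of $v$.

Now let $g=M^{-1}$, which is symmetric and entrywise positive, and let $j=\lceil b\rceil-1$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:inv}
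\frac1{\vr}=\frac{\beta}{g_{yj}}+\frac{g_{yy}}{g_{jy}}.
\end{equation}
Let $y<j$. Summing the equations $Mg=I$ over the sites on one side of edge $y+1$ yields
\[
g_{y+1,j}-g_{yj}=\lambda\sum_{i\le y}m_ig_{ij}\ge0,\qquad
g_{yy}-g_{y+1,y}=\lambda\sum_{i>y}m_ig_{iy}>0 .
\]
The first relation shows that the first term of \eqref{eq:inv} does not increase from $y$ to $y+1$. Columns $y$ and $y+1$ of $g$ satisfy the same homogeneous equations at all sites $i>y+1$. They are therefore proportional on the sites $i\ge y+1$, and
\[
\frac{g_{y+1,y+1}}{g_{j,y+1}}=\frac{g_{y+1,y}}{g_{jy}}<\frac{g_{yy}}{g_{jy}}.
\]
So the second term of \eqref{eq:inv} strictly decreases.
\end{proof}

Call a cell \emph{admissible} if $a\le b$, $a\le y+1$ and $y\le b$. This means that $[a,b]$ meets the interval $[y,y+1]$ of its link. The admissible cells are closed under $\vee$ and $\wedge$.

\begin{lemma}\label{le:super}
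For admissible cells $c$ and $c'$,
\[
D:=h(c\vee c')+h(c\wedge c')-h(c)-h(c')\ge0,
\]
with equality only if $c\le c'$ or $c'\le c$ entrywise.
\end{lemma}

\begin{proof}
Comparable cells give $D=0$. Let $c=(a,y,b)$ and $c'=(a',y',b')$ be incomparable, labeled so that $y\le y'$. We show $D>0$ using \eqref{eq:deriv} and Lemma \ref{le:ends}. Admissibility gives $b'\ge\max\{a',y'\}$ and $a\le\min\{b,y+1\}$. These inequalities keep all the arguments below within the ranges of that lemma.

\emph{Case 1: $a\le a'$ and $b>b'$.} Here $(a,y)\ne(a',y')$, and
\[
D=\lambda\int_{b'}^b\big[\vr(a',y',t)^2-\vr(a,y,t)^2\big]dt>0.
\]

\emph{Case 2: $a>a'$ and $b\le b'$.} Here $(y,b)\ne(y',b')$, and
\[
D=\lambda\int_{a'}^a\big[\vl(t,y,b)^2-\vl(t,y',b')^2\big]dt>0.
\]

\emph{Case 3: $a>a'$ and $b>b'$.} Here $y<y'$, and $D$ is the increment of $h(\cdot,y',\cdot)-h(\cdot,y,\cdot)$ from $(a',b')$ to $(a,b)$. Moving the right end first, we obtain
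\[
D=\lambda\int_{b'}^b\big[\vr(a',y',t)^2-\vr(a',y,t)^2\big]dt
+\lambda\int_{a'}^a\big[\vl(t,y,b)^2-\vl(t,y',b)^2\big]dt>0.\qedhere
\]
\end{proof}

\noindent\textbf{Cutting the ring into cells.}
A \emph{configuration} is a pair $(x,z)$, where $x$ is a placement, $z$ is a real sequence with $z_{k+K}=z_k+n$, and every cell $c_k=(z_{k-1},x_k,z_k)$ is admissible. Configurations are closed under $\vee$ and $\wedge$. Define
\[
\Psi(x,z)=\sum_{k=1}^Kh(c_k).
\]

\begin{lemma}\label{le:cut}
Every configuration satisfies $\Psi(x,z)\le C(x)$. For every optimal placement $x$ there is a $z$ that gives equality. Moreover, every maximizer of $\Psi$ satisfies, for all $k$,
\begin{equation}\label{eq:strict}
z_{k-1}<z_k,\qquad x_k<z_k<x_{k+1}+1,
\end{equation}
and
\begin{equation}\label{eq:match}
\vr(c_k)=\vl(c_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the inequality.} In a cell, the currents to the ground determine all the other currents. For an admissible cell, Thomson's principle thus shows that $h(a,y,b)$ is the maximum over $f\in L^2[a,b]$ of
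\begin{equation}\label{eq:cellvalue}
2\int_a^bf-\beta\Big(\int_a^bf\Big)^2-\frac1\lambda\int_a^bf^2
-\sum_{a<i\le y}\Big(\int_a^if\Big)^2-\sum_{y<i<b}\Big(\int_i^bf\Big)^2 .
\end{equation}
The maximizer equals $\lambda v_i$ on $(a,b)\cap(i,i+1)$.

Given a configuration and an $n$-periodic $f$, set
\begin{equation}\label{eq:glue}
\mu_k=\int_{z_{k-1}}^{z_k}f,\qquad J_i=\int_i^{z_k}f\quad\text{for }x_k<i\le x_{k+1}.
\end{equation}
These satisfy \eqref{eq:kirch}. Since $x_k\le z_k\le x_{k+1}+1$, the edges $x_k<i\le x_{k+1}$ fall into three groups: those with $x_k<i<z_k$, those with $z_k<i\le x_{k+1}$, and possibly $i=z_k$, where $J_i=0$. The first group appears in \eqref{eq:cellvalue} for $c_k$, and the second for $c_{k+1}$. The value \eqref{eq:value} of this flow is therefore the sum of \eqref{eq:cellvalue} over $c_1,\dots,c_K$. Maximizing over $f$ on each cell separately gives $\Psi(x,z)\le C(x)$.

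\emph{Step 2: equality for optimal placements.} Let $x$ be optimal, with electrical flow $(f,\mu,J)$. Move link $k$ one site to the right, keeping $f$ and all link currents. This gives a flow for another placement, in which only $J_{x_k+1}$ has changed, to $J_{x_k+1}-\mu_k$. The value \eqref{eq:value} cannot increase. The same holds for a move to the left. Hence
\begin{equation}\label{eq:move}
J_{x_k+1}\le\mu_k/2,\qquad J_{x_k}\ge-\mu_k/2 .
\end{equation}
Let $\Phi(t)=\int_0^tf$, which is an increasing bijection of $\mathbb R$. By \eqref{eq:kirch}, there is a unique sequence $\phi$ with $\phi_k-\phi_{k-1}=\mu_k$ and
\[
\Phi(i)+J_i=\phi_k\quad\text{whenever }x_k<i\le x_{k+1}.
\]
Put $z_k=\Phi^{-1}(\phi_k)$. This is the only sequence for which the electrical flow satisfies \eqref{eq:glue}. It is strictly increasing, and $z_{k+K}=z_k+n$ because $\mu_1+\dots+\mu_K=\Phi(n)$. By \eqref{eq:move},
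\[
\Phi(x_k+1)\ge\phi_k-J_{x_k+1}>\phi_{k-1},\qquad
\Phi(x_k)\le\phi_{k-1}-J_{x_k}<\phi_k .
\]
So \eqref{eq:strict} holds and $(x,z)$ is a configuration. By Step 1, $C(x)$ is the sum of \eqref{eq:cellvalue} over its cells for this $f$. Thus $\Psi(x,z)\ge C(x)$.

\emph{Step 3: properties of maximizers.} Let $(x,z)$ maximize $\Psi$. By Steps 1 and 2, $x$ is optimal and $\Psi(x,z)=C(x)$. The flow \eqref{eq:glue} built from the maximizers of \eqref{eq:cellvalue} is then the electrical flow of $x$. Consequently $z$ is the sequence of Step 2, which proves \eqref{eq:strict}. It also follows that the potential of each cell equals $u_i$ at each of its sites with $m_i>0$.

If $z_k\notin\Z$, both sides of \eqref{eq:match} equal $u_{\lfloor z_k\rfloor}$. If $z_k=i\in\Z$, they equal $u_{i-1}$ and $u_i$. In this case $x_k<i\le x_{k+1}$ by \eqref{eq:strict}, so \eqref{eq:glue} gives $u_{i-1}-u_i=J_i=0$.
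\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Steps 1 and 2 follow the method of \cite{AL}.

\emph{Step 1: ordered maximizers that touch are equal.} Let $(x,z)\le(x',z')$ both maximize $\Psi$, and suppose that $z_k=z'_k$ for some $k$. By \eqref{eq:strict}, Lemma \ref{le:ends} applies. Together with \eqref{eq:match} it gives
\[
\vr(c_k)\le\vr(c'_k)=\vl(c'_{k+1})\le\vl(c_{k+1})=\vr(c_k).
\]
Equality holds throughout, so $c_{k+1}=c'_{k+1}$ by strict monotonicity. In particular $z_{k+1}=z'_{k+1}$. By induction and periodicity, the two configurations coincide.

\emph{Step 2: any two maximizers are ordered.} Let $(x,z)$ and $(x',z')$ maximize $\Psi$. Sum Lemma \ref{le:super} over $k$. This shows that their entrywise maximum and minimum are maximizers too, and that $c_k$ and $c'_k$ are comparable for every $k$.

If $z_k=z'_k$ for some $k$, then the maximum and minimum coincide by Step 1, so $(x,z)=(x',z')$. Otherwise we may assume $z_0<z'_0$. Comparability gives $c_1\le c_1'$, and hence $z_1<z'_1$. Continuing in this way, we obtain $(x,z)\le(x',z')$.

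\emph{Step 3: optimal placements are evenly spaced.} Let $x$ be an optimal placement. By Lemma \ref{le:cut}, it extends to a maximizer $(x,z)$ of $\Psi$. For all integers $j,r$, the configuration $(x_{k+j}-r,\,z_{k+j}-r)_k$ is also a maximizer. By Step 2, the sequence $(x_{k+j}-x_k-r)_k$ does not take both signs.

Since $r$ is arbitrary, for fixed $j$ the differences $x_{k+j}-x_k$ take either one value or two consecutive values. Their average over a period is $jn/K$. Hence
\[
|x_{k+j}-x_k-jn/K|<1\qquad\text{for all }j,k.
\]
With $t=\max_k(x_k-kn/K)$, this gives $0\le kn/K+t-x_k<1$. That is, $x_k=\lfloor kn/K+t\rfloor$.

By (E1), every optimal placement thus uses $K$ distinct sites. The optimum over placements therefore equals the optimum over sets, and every solution of \eqref{eq:prob} is evenly spaced. Conversely, all evenly spaced sets have the same social power by (E3), so all of them are solutions.
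\end{proof}

\section{Proofs for Subsection \ref{sub:long}}\label{ap:C}

Let $\bar\nu=\one_{\sev}/K$. Every probability vector $\nu$ supported on at most $K$ agents satisfies $\|\nu\|^2\ge1/K=\|\bar\nu\|^2$. Suppose that, for some $\eta\ge1$,
\begin{equation}\label{eq:goal}
\bar\nu^\top G\bar\nu\le\eta\,\nu^\top G\nu\qquad\text{whenever }|\s|=K\text{ and }\nu\in\Delta(\s).
\end{equation}
Lemma \ref{le:energy} then gives $\cp(\sev)\ge\cp(\s)/\eta$ for all such $\s$, and hence $\sop_0(\sev)\ge\sop_0^\ast/\eta$. Both theorems are proved by establishing \eqref{eq:goal}.

\begin{proof}[Proof of Theorem \ref{th:cm}]
Let $\eta=1+\varphi(1-\varphi)/(4q^2)$, so that $\eta\le17/16$. Inequality \eqref{eq:goal} is preserved under limits and nonnegative combinations of matrices, and it holds for $I$. Every measure $\sigma$ is a weak limit of measures concentrated on finitely many points of $(0,1)$. By Lemma \ref{le:mix}, it therefore suffices to prove \eqref{eq:goal} for $\Gamma=(\lambda I+L)^{-1}$, where $\lambda=2\cosh\gamma-2$ and $\gamma>0$.

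Let $\s$ have successive gaps $g_1,\dots,g_K$, indexed cyclically, and put $\tau(g)=\sinh\gamma\,\tanh(\gamma g/2)$. On a gap of length $g$ that starts at $x\in\s$, define
\[
u_{x+i}=\frac{\cosh(\gamma(i-g/2))}{\cosh(\gamma g/2)},\qquad 0\le i\le g.
\]
Then $u=1$ on $\s$, and $\mu=(\lambda I+L)u$ vanishes outside $\s$. At the element of $\s$ between gaps $g_{k-1}$ and $g_k$, its value is $\mu_k=\tau(g_{k-1})+\tau(g_k)$. As in Lemma \ref{le:energy},
\[
\min_{\nu\in\Delta(\s)}\nu^\top\Gamma\nu=\Big(2\sum_k\tau(g_k)\Big)^{-1}.
\]
The function $\tau$ is concave, and the gaps are integers with sum $n$. So $2\sum_k\tau(g_k)$ is at most its value $T$ for $\sev$, whose gaps lie in $\{q,q+1\}$. It remains to show that $\bar\nu^\top\Gamma\bar\nu\le\eta/T$.

Take $\s=\sev$ and put $\xi=\bar\nu-\mu/T$. Since $\Gamma\mu=1$ on $\s$ and $\one^\top\xi=0$,
\[
\bar\nu^\top\Gamma\bar\nu=1/T+\xi^\top\Gamma\xi .
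\]
Let $\delta=\tau(q+1)-\tau(q)$. Concavity and $\tau(0)=0$ give $0<\delta\le\tau(q)/q$. We have
\[
\mu_k=2\tau(q)+\delta\,(g_{k-1}+g_k-2q).
\]
By (E1), the numbers $g_{k-1}+g_k$ have variance $\varphi(1-\varphi)$ over a period. Hence $\|\xi\|^2=K\delta^2\varphi(1-\varphi)/T^2$.

The symmetric nonnegative matrix $\Gamma_{\s\s}$ satisfies $\Gamma_{\s\s}\mu=\one\le\mu/(2\tau(q))$. Its norm is therefore at most $1/(2\tau(q))$. Using $T\ge2K\tau(q)$, we conclude that
\[
\xi^\top\Gamma\xi\le\frac{K\delta^2\varphi(1-\varphi)}{2\tau(q)T^2}\le\frac{\varphi(1-\varphi)}{4q^2T}.\qedhere
\]
\end{proof}

Theorem \ref{th:mono} rests on the following inequality.

\begin{lemma}\label{le:arc}
Let $f$ be a positive vector on $\Z_n$ such that every nonempty set $\{i:f_i>t\}$ is an arc. If $|\s|=K$ and $\nu\in\Delta(\s)$, then $\|f*\bar\nu\|^2\le\frac43\|f*\nu\|^2$.
\end{lemma}

\begin{proof}
The continuous function $K\sum_i\min\{f_i,t\}-nt$ is nonnegative for small $t>0$ and negative for large $t$. After rescaling $f$, we may assume that it vanishes at $t=1$. Write $f=a+b$, with $a_i=(f_i-1)_+$ and $b_i=\min\{f_i,1\}$. Then $\sum_ib_i=n/K$.

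Put $A=a*\one_{\sev}$ and $B=b*\one_{\sev}$. The support of $a$ is empty or an arc of at most $\lfloor n/K\rfloor$ agents. By (E1), its translates by the elements of $\sev$ are disjoint. Hence
\begin{equation}\label{eq:A}
\sum_i(1+A_i)^2=n+K\sum_i(2a_i+a_i^2).
\end{equation}

\emph{Step 1: a lower bound for $\nu$.} Let $U=Kf*\nu$, so that $\sum_iU_i=n+K\sum_ia_i$. The function $(t-1)_+^2$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Using this, and then Jensen's inequality over the $K$ elements of $\s$, we get
\[
\sum_i(U_i-1)^2\ge\sum_{j\in\s}\sum_i(K\nu_jf_i-1)_+^2\ge K\sum_ia_i^2 .
\]
Since $U_i^2=2U_i-1+(U_i-1)^2$, identity \eqref{eq:A} gives $\|U\|^2\ge\sum_i(1+A_i)^2$.

\emph{Step 2: an upper bound for $\bar\nu$.} We have $Kf*\bar\nu=A+B$. Maximizing a quadratic over $A_i\ge0$ shows that
\[
(A_i+B_i)^2-\tfrac43(1+A_i)^2\le\chi(B_i),\qquad
\chi(t):=t^2-\tfrac43+3\big(t-\tfrac43\big)_+^2 .
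\]
By Step 1, it suffices to prove $\sum_i\chi(B_i)\le0$.

The entries of $B$ have mean $1$. Moreover $B=\int_0^1\one_{\{f>t\}}*\one_{\sev}\,dt$, so by (E2) any two of them differ by at most $1$. Hence they all lie in $[1-s,2-s]$, where $s=1-\min_iB_i\in[0,1]$. By convexity of $\chi$,
\begin{align*}
\frac1n\sum_i\chi(B_i)&\le(1-s)\chi(1-s)+s\chi(2-s)\\
&\le s(1-s)-\tfrac13+3s\big(\tfrac23-s\big)^2
=3\big(s-\tfrac13\big)^2(s-1)\le0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mono}]
Call a nonnegative vector on $\Z_n$ \emph{radial} if it is a nonincreasing function of the cyclic distance from $0$. Radial vectors are closed under convolution. A version of this fact appears in the appendix of \cite{W}, and we include a short proof.

A radial vector is a nonnegative combination of $\one$ and indicators of arcs $[-r,r]$ with $2r+1\le n$. So it suffices to treat the convolution $g$ of a radial vector $f$ with such an indicator. This $g$ is symmetric, and for $0\le d\le n/2-1$,
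\[
g_{d+1}-g_d=f_{d+r+1}-f_{d-r}\le0,
\]
because $\min\{d+r+1,\,n-d-r-1\}\ge|d-r|$.

For $t>0$, let $P_t=\exp\big(-\frac t2(I-(1-\theta)W)\big)$, so that $G=\int_0^\infty P_t^2\,dt$. The matrix $P_t$ is a positive multiple of $\exp\big(\frac t2(1-\theta)(I+W)\big)$. The first row of $I+W$ is radial, because the weights are monotone and $1+w_0\ge w_1$. By the exponential series, $P_t$ is convolution with a radial vector. This vector is positive because $w_1>0$. Lemma \ref{le:arc} now gives
\[
\bar\nu^\top G\bar\nu=\int_0^\infty\|P_t\bar\nu\|^2dt\le\frac43\int_0^\infty\|P_t\nu\|^2dt=\frac43\,\nu^\top G\nu ,
\]
which is \eqref{eq:goal} with $\eta=4/3$.
\end{proof}

\end{document}
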